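\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\GCI}{\mathrm{GCI}}
\newcommand{\Tp}{\mathrm{Tp}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\sub}{\mathrm{sub}}
\newcommand{\Succ}{\mathrm{Succ}}
\newcommand{\Spec}{\mathrm{Spec}}
\newcommand{\lfp}{\equiv_{\mathit{lfp}}}
\newcommand{\gfp}{\equiv_{\mathit{gfp}}}

\title{A dichotomy theorem for final models in the description logic $\ALC$ with cyclic definitions}
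\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when an $\ALC$ TBox, made of general concept inclusions (GCIs) and finitely many cyclic definitions under fixpoint semantics, has a final model, and how large that model can be. A finite consistent TBox over a finite signature has a final model if and only if it is equivalent to the set of GCIs of a finite model. This is a converse of the finite basis theorem for $\ALC$, and the property is \textsc{ExpTime}-complete. The main result concerns a fixed consistent finite set of cyclic definitions, together with arbitrary sets of GCIs over countable signatures. Only two lists of infinite sizes of final models can occur, and it is decidable which one does. The first consists of the cardinals $\beth_\alpha$ with $\alpha<\omega_1$. The second has supremum $\beth_\delta$, where $\delta>\omega_1$ is the supremum of the ranks of well-founded $\mathbf{\Sigma}^1_2$ relations. As a consequence of the proof, there is a computably enumerable TBox with one cyclic definition whose final model provably exists, while ZFC, if consistent, does not decide whether that model is countable.
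\end{abstract}

\section{Introduction}

In description logics (DLs), general knowledge about a domain is stored in a TBox~\cite{handbook}. A TBox consists of general concept inclusions (GCIs), and it may also contain cyclic definitions, read as least or greatest fixpoints~\cite{Schild94,DL97}. Baader and Distel showed that the GCIs of a finite model have a finite basis in $\mathcal{EL}$ and $\mathcal{EL}_{\mathit{gfp}}$~\cite{BD08}. Aiguier, Atif, Bloch and Hudelot proved the same for $\ALC$, and extended it to finitely generated complete covarieties~\cite{AABH}. Following Rutten~\cite{Rutten}, they also proposed to describe each complete covariety by one model, cut out of a weakly final model~\cite[Section~6]{AABH}. Without a bound on branching this is not always possible: the empty TBox over one role already admits a proper class of pairwise non-bisimilar elements. We therefore ask: \emph{which TBoxes have a final model, and how large can it be?}

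For finite consistent TBoxes over finite signatures, the answer is a converse of the finite basis theorem. A final model exists exactly when the TBox axiomatizes the GCIs of a finite model. Deciding this is \textsc{ExpTime}-complete, and the largest final model of a TBox of length $n$ has as its size a tower of exponentials of height $2^{\Theta(n)}$.

When infinitely many GCIs are allowed, the answer depends on the cyclic definitions. We divide finite sets of definitions into \emph{tame} and \emph{wild} ones, show that the division is decidable, and find all infinite sizes of final models on each side, for countable signatures. On the tame side these are the beth numbers below $\beth_{\omega_1}$. On the wild side they go beyond $\beth_{\omega_1}$ and include the size of every infinite coanalytic set, so they depend on the underlying set theory. Wild definitions need not be exotic. The greatest fixpoint definition of \emph{Husband} used as an example in~\cite{AABH} is one.

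The closest earlier work concerns uniqueness up to bisimulation. Ko{\l}odziejski proved that a complete modal theory has a unique model if and only if it has an image-finite one~\cite{Kol20}. Proposition~\ref{flex}(ii) adapts that result to fixpoints, using the idea that a limit of successor types can be either realized or omitted. Achilleos studied the complexity of deciding whether a single formula is complete~\cite{Ach}. Our upper bounds follow the pattern of Shelah's main gap, where a well-founded depth bounds the number of models~\cite{Shelah}. The decidable dividing line comes from a theorem of Skrzypczak and Walukiewicz on B\"uchi tree languages~\cite{SW16}. The main new step is Theorem~\ref{representation}, which shows that every wild set of definitions can represent every non-empty coanalytic set as a final model.

\medskip
Section~\ref{dl} fixes the notation. Section~\ref{beh} gives a general criterion for the existence of a final model. Section~\ref{finite} treats finite TBoxes. Section~\ref{classify} classifies cyclic definitions and proves the representation theorem. Section~\ref{infinite} derives the two lists of sizes and the independence result.

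\section{The DL $\ALC$ with cyclic definitions}\label{dl}

\subsection{Syntax and semantics}

A signature $\Sigma=(N_C,N_R)$ consists of concept names and role names, and is always at most countable. Concepts are built from $N_C$, $\top$ and $\bot$ by $\sqcap$, $\sqcup$, complement $C^c$, and the quantifiers $\exists r.C$ and $\forall r.C$. A model $\I$ has a non-empty carrier $\Delta^\I$, of any cardinality, and the extension $C^\I$ is defined as usual. The GCI $C\sqsubseteq E$ holds in $\I$ if $C^\I\subseteq E^\I$, and $C\equiv E$ abbreviates two GCIs. We write $\GCI(\I)$ for the set of GCIs that hold in $\I$.

\subsection{Cyclic concept definitions}

Let $c$ be a concept name that occurs in $C$ only under an even number of complements. The \textbf{cyclic definition} $c\lfp C$ (resp.\ $c\gfp C$) holds in $\I$ if $c^\I$ is the least (resp.\ greatest) fixpoint of the map that sends $X\subseteq\Delta^\I$ to the extension of $C$ with $c$ read as $X$.

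Greatest fixpoints are complements of least fixpoints of the dual maps. Hence every definition has a \textbf{normal form} $(\ell,F)$, which says that $\ell$ is the least fixpoint of $F$. Here $\ell$ is $c$ or $c^c$, and $F(X)$ is a concept in negation normal form in which the variable $X$ is not complemented. The \textbf{approximants} are $X_0=\emptyset$ and $X_{\alpha+1}=F(X_\alpha)$, with unions at limits. Their final value $X_\infty$ is the least fixpoint. For finite $m$, the set $X_m$ is defined by the concept $F^m(\bot)$.

\begin{definition}[TBox]
A \textbf{TBox} $\T$ is a set of GCIs, possibly infinite, together with a finite set of cyclic definitions. Its class of models is $\Mod(\T)$, and $\T$ is \textbf{consistent} if this class is non-empty. The set $\sub(\T)$ consists of the concept names and of all subconcepts of concepts occurring in $\T$.
\end{definition}

Finite TBoxes translate into the modal $\mu$-calculus. Thus concept satisfiability with respect to a finite TBox is in \textsc{ExpTime}~\cite{Schild94,DL97}, and a consistent finite TBox has a finite model~\cite{Kozen}. Consistency is \textsc{ExpTime}-hard already for GCIs alone~\cite{handbook}.

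\section{Morphisms, behaviours and final models}\label{beh}

A \textbf{morphism} $\mu:\I\to\I'$ is a map that preserves and reflects concept names and, for every role $r$, sends the $r$-successors of each $a$ onto the $r$-successors of $\mu(a)$. The map $\mu^{-1}$ commutes with all concept constructors~\cite[Proposition~1]{AABH} and with unions, hence with approximants. So $\I'\models\T$ implies $\I\models\T$, and the converse holds when $\mu$ is onto. Coproducts (disjoint unions) also preserve $\T$. In the terminology of~\cite{AABH}, $\Mod(\T)$ is a \textbf{complete covariety}: it is closed under morphism domains, homomorphic images and coproducts.

\begin{definition}[Final model]
A \textbf{final model} of $\T$ is a model of $\T$ to which every model of $\T$ has exactly one morphism.
\end{definition}

A \textbf{behaviour} is a bisimilarity class of pointed models, represented by a set in the usual way. A behaviour is determined by its concept names and by its set of $r$-successor behaviours for each $r$, and these data can be chosen freely~\cite{AM89}. Let $B(\T)$ be the class of behaviours of elements of models of $\T$.

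\begin{proposition}\label{basic}
(i) For a consistent TBox $\T$, the following are equivalent: $\T$ has a final model; the complete covariety $\Mod(\T)$ is generated by a set of models; $B(\T)$ is a set. In that case $B(\T)$ is the final model.

(ii) If $\I$ is finite, then $B(\GCI(\I))$ is the set of behaviours of elements of $\I$.
\end{proposition}

\begin{proof}
(i) A final model generates $\Mod(\T)$. The three closure operations create no new behaviours, so if $\Mod(\T)$ is generated by a set, then $B(\T)$ is a set. If $B(\T)$ is a set, it is a homomorphic image of a coproduct of models of $\T$, so it satisfies $\T$. The only morphism into it sends each element to its behaviour.

(ii) Replace $\I$ by its quotient under bisimilarity. By the Hennessy--Milner theorem, each element $a$ is then defined by a concept $C_a$. The GCIs of $\I$ say that the $C_a$ partition the carrier. They also decide, on each $C_a$, every concept name and every $\exists r.C_{a'}$. So each model of $\GCI(\I)$ has a morphism to $\I$.
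\end{proof}

Fixpoint conditions are not local, but they become local at a new root.

\begin{proposition}\label{root}
Let $b\in B(\T)$, and let $b'$ be a behaviour whose successors all lie in $B(\T)$. If $b$ and $b'$ satisfy the same concepts of $\sub(\T)$, then $b'\in B(\T)$.
\end{proposition}

\begin{proof}
Realize $b'$ by adding an element $a$ without incoming edges to a model $\J$ of $\T$. Then $b'\in B(\T)$ if and only if the enlarged model satisfies $\T$. For a definition $(\ell,F)$, the least fixpoint of $F$ meets $\Delta^\J$ in $\ell^\J$, and it contains $a$ if and only if $a\in F(\ell^\J)$. The latter means that $a$ satisfies the concept $F^\circ$, obtained from $F$ by substituting $\ell$ for the occurrences of $X$ under a quantifier and $\bot$ for the others. This concept is equivalent to a Boolean combination of members of $\sub(\T)$.

Thus $b'\in B(\T)$ if and only if $b'$ violates no GCI of $\T$ and gives $\ell$ and $F^\circ$ the same truth value for each definition. The same test applies to $b$, and has the same outcome.
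\end{proof}

The \textbf{type} $\tp(b)$ is the set of concepts that $b$ satisfies. Let $\Tp(\T)$ be the set of types of members of $B(\T)$. It is a subspace of the Cantor space of all sets of concepts, with basic open sets $\{p\mid C\in p\}$. Write $p\to_r q$ if $\exists r.C\in p$ for all $C\in q$. For $p\in\Tp(\T)$, put
\begin{align*}
Z(p)&=\{(r,q)\in N_R\times\Tp(\T)\mid p\to_r q\},\\
\Succ(p)&=\{(r,b)\in N_R\times B(\T)\mid (r,\tp(b))\in Z(p)\},
\end{align*}
where $N_R$ has the discrete topology. Paths of types are always taken in $\Tp(\T)$, along the relations $\to_r$. Let $n(p)$ be the number of members of $B(\T)$ of type $p$, with the value $\infty$ if they form a proper class. We call $p$ \textbf{flexible} if $n(p)\neq 1$.

\begin{proposition}\label{dense}
Let $p\in\Tp(\T)$. Taking successors is a bijection from the members of $B(\T)$ of type $p$ to the subsets of $\Succ(p)$ whose image in $Z(p)$ is dense.
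\end{proposition}

\begin{proof}
Let $b\in B(\T)$ have type $p$. Its successors lie in $\Succ(p)$. If $(r,q)\in Z(p)$ and $C\in q$, then $\exists r.C\in p$, so some $r$-successor of $b$ satisfies $C$. This is density. It also shows that $\exists r.C\in p$ if and only if $C\in q$ for some $(r,q)\in Z(p)$.

Conversely, take a subset with dense image, and let $b'$ have these successors and the concept names in $p$. By the last equivalence, $b'$ agrees with $p$ on every $\exists r.C$. Hence $\tp(b')=p$, and $b'\in B(\T)$ by Proposition~\ref{root}.
\end{proof}

\begin{proposition}\label{flex}
(i) If $(r,q)\in Z(p)$, then $n(p)\geq 2^{n(q)}-1$.

(ii) A type $p$ is flexible if and only if a path, possibly empty, leads from $p$ to a type $q$ such that $Z(q)$ is not discrete.
\end{proposition}

\begin{proof}
(i) Choose one behaviour over each other point of $Z(p)$, and any non-empty set of behaviours over $(r,q)$.

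(ii) A non-isolated point of $Z(q)$ can be used or omitted, so $q$ is flexible, and then so is $p$ by (i). Suppose instead that $Z(q)$ is discrete for every $q$ reachable from $p$. Each behaviour of such a type $q$ then has successors over all points of $Z(q)$. So equality of types is a bisimulation on these behaviours, and $n(p)=1$.
\end{proof}

\begin{theorem}[Existence]\label{existence}
A consistent TBox has a final model if and only if there is no infinite path of flexible types.
\end{theorem}

\begin{proof}
Suppose that $B(\T)$ is a set. Since $2^\kappa-1>\kappa$ for every cardinal $\kappa\geq2$, the cardinals $n(p)$ strictly decrease along paths of flexible types. Conversely, if there is no infinite such path, well-founded induction and Proposition~\ref{dense} show that every $n(p)$ is a cardinal.
\end{proof}

\section{A converse of the finite basis theorem}\label{finite}

In this section the signature is finite. A complete covariety is \textbf{finitely generated} if it is generated by finitely many finite models.

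\begin{theorem}[Finite TBoxes]\label{converse}
For a finite consistent TBox $\T$ over a finite signature, the following are equivalent:
\begin{enumerate}
\item $\T$ has a final model;
\item $\Mod(\T)$ is finitely generated;
\item $\Mod(\T)=\Mod(\GCI(\I))$ for some finite model $\I$.
\end{enumerate}
The final model is then finite.
\end{theorem}

\begin{proof}
Each of 2 and 3 implies 1 by Proposition~\ref{basic}.

Call $\tp(b)\cap\sub(\T)$ the \emph{local type} of $b$. The \emph{profile} of $b$ is the set of pairs $(r,\theta)$ such that $b$ has an $r$-successor of local type $\theta$. The concept names and the profile of a behaviour determine its local type. So, by Proposition~\ref{root}, we may replace the successors of $b\in B(\T)$ by other members of $B(\T)$, provided the profile is kept. The result lies in $B(\T)$ and has the same local type.

Consider the finite graph of local types realized in $B(\T)$. It has an edge $\theta\to\theta'$ if some member of $B(\T)$ of local type $\theta$ has a successor of local type $\theta'$. Let $m(\theta)$ count the members of $B(\T)$ of local type $\theta$. Along each edge, replacement gives
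\begin{equation}\label{growth}
m(\theta)\geq 2^{m(\theta')}-1 .
\end{equation}
Let $H$ be the subgraph induced by the $\theta$ with $m(\theta)\neq1$. If $B(\T)$ is a set, then $H$ is acyclic by~\eqref{growth}. If $H$ is acyclic, induction along $H$ shows that every $m(\theta)$ is finite, since a behaviour of local type $\theta$ is determined by its successors.

So under 1 the final model $\I=B(\T)$ is finite, and it generates $\Mod(\T)$. Both $\Mod(\T)$ and $\Mod(\GCI(\I))$ consist of the models that have a morphism to $\I$, the latter by Proposition~\ref{basic}(ii).
\end{proof}

\begin{corollary}
Let $\I$ be a model of bounded out-degree over a finite signature. Then $\GCI(\I)$ has a finite basis if and only if $\I$ has finitely many elements up to bisimilarity.
\end{corollary}

\begin{proof}
Sufficiency is the finite basis theorem of~\cite{AABH}, applied to the quotient of $\I$. For necessity, let $d$ bound the out-degree. For all roles $r$ and concepts $E_0,\dots,E_d$, the model $\I$ satisfies
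\begin{equation}\label{degree}
\exists r.E_0\sqcap\dots\sqcap\exists r.E_d\ \sqsubseteq\ \bigsqcup_{i<j}\exists r.(E_i\sqcap E_j).
\end{equation}
Any $d+1$ distinct types are separated by pairwise disjoint concepts. Hence every $Z(p)$ is finite for the TBox $\GCI(\I)$, no type is flexible, and a final model exists. If there is a finite basis, this model is finite by Theorem~\ref{converse}.
\end{proof}

The length of a finite TBox is its number of symbols plus the size of its signature. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$.

\begin{theorem}[Complexity and size]\label{complexity}
Deciding whether a finite TBox over a given finite signature has a final model is \textsc{ExpTime}-complete. The largest final model of a TBox of length at most $n$ has $\mathrm{tow}(2^{\Theta(n)})$ elements. Both lower bounds hold for consistent TBoxes without cyclic definitions.
\end{theorem}

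\begin{proof}
\emph{Upper bounds.} We test consistency, and then whether the graph $H$ above is acyclic. We have $m(\theta)\neq1$ if and only if some local type reachable from $\theta$ occurs with two profiles. One direction follows from~\eqref{growth}. For the other, if there is no such local type, then equality of local types is a bisimulation on the behaviours concerned.

Let $C_\theta$ be the conjunction that describes $\theta$. There is an edge $\theta\to\theta'$ if and only if some $C_\theta\sqcap\exists r.C_{\theta'}$ is satisfiable with respect to $\T$. The local type $\theta$ has two profiles if and only if, for some $r$ and $\theta'$, both this concept and $C_\theta\sqcap(\exists r.C_{\theta'})^c$ are satisfiable. These are $2^{O(n)}$ tests of polynomial size.

If $H$ is acyclic, list its vertices with successors first. Let $s_i$ count the behaviours whose local type is outside $H$ or among the first $i$ vertices. Then $s_0\leq2^n$ and $s_{i+1}\leq s_i+2^{ns_i}$, and there are at most $2^n$ steps.

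\emph{Hardness.} Let $\T_0$ be a finite set of GCIs, $A$ a new concept name and $s$ a new role. Let $\T$ contain $A\sqcap C\sqsubseteq E$ for each $C\sqsubseteq E$ in $\T_0$. Add $A\sqsubseteq\forall r.A$ and $A^c\sqsubseteq\forall r.\bot$ for every role $r$, including $s$. This TBox is consistent.

If $\T_0$ is inconsistent, then $A$ is empty in all models of $\T$. These models have no edges, so $B(\T)$ is finite. If $\T_0$ has a model, take copies of it indexed by any ordinal, make $A$ true everywhere, and let $s$ link each element to all elements of earlier copies. Elements of different copies have different ranks with respect to $s$, so they are not bisimilar. Hence $B(\T)$ is a proper class.

\emph{Large final models.} Use one role $r$, names $x_0,\dots,x_{k-1}$ for the bits of a counter, and names $w_0,\dots,w_k$ with $w_0\equiv\top$ and $w_{i+1}\equiv w_i\sqcap x_i^c$. Let $Y_i$ be the exclusive disjunction of $x_i$ and $w_i$. Add $Y_i\sqsubseteq\forall r.x_i$, $Y_i^c\sqsubseteq\forall r.x_i^c$ and $w_k\sqsubseteq\forall r.\bot$. This TBox has length $O(k)$ and says that the counter drops by one along each edge. There is one behaviour of value $0$, and those of value $j+1$ correspond to the sets of those of value $j$. So $B(\T)$ is finite and has at least $\mathrm{tow}(2^k-1)$ elements.
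\end{proof}

\section{An algorithm for classifying cyclic definitions}\label{classify}

Let $\D$ be a finite set of cyclic definitions, and let $\Sigma_\D$ be the signature of the symbols it uses. The $\Sigma_\D$-models with carrier $\omega$ form a Cantor space, with one coordinate for each atomic fact. Let $\Mod_\omega(\D)$ be the set of those that satisfy $\D$.

\begin{definition}[Tame and wild definitions]
The set $\D$ is \textbf{tame} if $\Mod_\omega(\D)$ is Borel. It is \textbf{wild} if $\Mod_\omega(\D)$ is coanalytic and every coanalytic subset of $2^\omega$ is a continuous preimage of it.
\end{definition}

\begin{example}
The definition $c\lfp A\sqcup\exists r.c$ is tame, because its fixpoint is $X_\omega$. The definition $c\lfp\forall r.c$ is wild. Indeed, when $c$ is true everywhere, it says that there is no infinite $r$-path, and the well-founded trees on $\omega$ form a complete coanalytic set. The definition
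\[
\mathit{Husband}\gfp \mathit{Male}\sqcap\exists\mathit{marriedTo}.(\mathit{Female}\sqcap\exists\mathit{marriedTo}.\mathit{Husband})
\]
from~\cite{AABH} is wild for the same reason: make \emph{Male} and \emph{Female} true everywhere and \emph{Husband} empty.
\end{example}

We use two results on labelled infinite binary trees. Every language definable in weak monadic second-order logic is recognized by a nondeterministic B\"uchi automaton, which can be computed~\cite{Rabin}. The language of such an automaton is either Borel or complete analytic under continuous reductions, and it is decidable which~\cite{SW16}.

\begin{theorem}[Classification]\label{dichotomy}
Every finite set of cyclic definitions is either tame or wild, and it is decidable which.
\end{theorem}

\begin{proof}
Let $\tau$ label each word in $\{0,1\}^*$ by a set of symbols of $\Sigma_\D$. Define a model $\I_\tau$ on $\{0,1\}^*$ as follows. A word belongs to the concept names in its label. The $r$-edges are the pairs $(u,u01^k)$, $k\geq 0$, such that $r$ is in the label of $u01^k$. Put $L_\D=\{\tau\mid\I_\tau\not\models\D\}$.

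A definition $(\ell,F)$ fails if and only if $F(\ell)\not\subseteq\ell$, or some set $X$ satisfies $F(X)\subseteq X$ and $\ell\not\subseteq X$. The edges of $\I_\tau$ are weakly definable in $\tau$. So $L_\D$ is a projection of a weakly definable language, and a B\"uchi automaton for it can be computed.

After identifying $\{0,1\}^*$ with $\omega$, the map $\tau\mapsto\I_\tau$ continuously reduces $L_\D$ to the complement of $\Mod_\omega(\D)$. Conversely, let $\I$ have carrier $\omega$, and let $\mu(v)$ be the number of trailing $1$s of a word $v$. Label $v$ by the concept names of $\mu(v)$ and, if $v=u01^k$, by the roles that link $\mu(u)$ to $\mu(v)$. This labelling $\tau$ depends continuously on $\I$, and $\mu:\I_\tau\to\I$ is a surjective morphism. So there is a continuous reduction in the other direction too, and~\cite{SW16} applies.
\end{proof}

To use a wild set $\D$, we must also exclude the unintended elements that GCIs admit by compactness. The definitions in $\D$ can do this themselves, with the help of the next proposition. It refines the usual selection of witnesses of least stage~\cite{SE89}.

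\begin{proposition}\label{prune}
Let $\D$ be wild. There are a definition $(\ell,F)$ in $\D$ and a countable model $\J$ of $\D$ of bounded out-degree in which each concept $G_m=\ell\sqcap F^m(\bot)^c$, $m\in\omega$, has an instance $z_m$.
\end{proposition}

\begin{proof}
Suppose that for each definition some $G_m$ is empty in all models of $\D$. Then $\D$ is equivalent to the corresponding GCIs $F(\ell)\sqsubseteq\ell$ and $\ell\sqsubseteq F^m(\bot)$, so it is tame. Hence, for one definition, every $G_m$ has an instance $z_m$ in some model of $\D$.

Fix $m$ and such a model $\I$. Form $\I'$ by keeping only the following edges. For each element $a$, each definition of $\D$ with approximants $X_\alpha$ in $\I$, and each quantified subconcept of its normal form:
\begin{itemize}
\item for $\exists r.E$, take the least $\alpha$ with $a\in(\exists r.E)^\I(X_\alpha)$, if there is one, and keep one $r$-edge from $a$ into $E^\I(X_\alpha)$;
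\item for $\forall r.E$, take the largest $\alpha\in\{0,\dots,m,\infty\}$ with $a\notin(\forall r.E)^\I(X_\alpha)$, if there is one, and keep one $r$-edge from $a$ to an element outside $E^\I(X_\alpha)$.
\end{itemize}
The out-degree of $\I'$ has a bound that depends only on $\D$.

By induction on the subconcept $E$, we have $E^\I(X_\alpha)\subseteq E^{\I'}(X_\alpha)$ for all $\alpha$, with equality for $\alpha\in\{0,\dots,m,\infty\}$. Indeed, deleting edges preserves true universal and false existential statements, and by monotonicity the kept edges witness the other two cases.

The inclusions show that every $X_\alpha$ lies in the least fixpoint computed in $\I'$. The equalities show that $X_\infty$ is a fixpoint in $\I'$ and that $X_0,\dots,X_m$ are unchanged. So $\I'\models\D$, and $z_m$ still satisfies $G_m$. Let $\J$ be the coproduct, over all $m$, of the parts of these models reachable from $z_m$.
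\end{proof}

\begin{theorem}[Representation]\label{representation}
Let $\D$ be wild and let $P\subseteq2^\omega$ be non-empty and coanalytic. There is a TBox $\T_P$ over a finite signature, with cyclic definitions $\D$, whose final model has carrier $P\times\omega$. For each $k\in\omega$ and each clopen $V\subseteq2^\omega$, there are concepts $e_k$ and $[V]$ that define $P\times\{k\}$ and $(P\cap V)\times\omega$ in this model.
\end{theorem}

\begin{proof}
Choose a continuous family $(\M_y)_{y\in2^\omega}$ of models with carrier $\omega$ such that $\M_y\models\D$ if and only if $y\in P$. Take $\J$, $z_m$ and a degree bound $d$ from Proposition~\ref{prune}. Replace $\M_y$ by its coproduct with $\J$, and renumber the carrier as $\omega$ independently of $y$. Expand $\M_y$ by two concept names and four roles:
\begin{gather*}
g=\Delta^\J,\qquad \mathit{bit}=\{k\mid y(k)=1\},\qquad \mathit{test}=\{(k,z_k)\mid k\in\omega\},\\
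\mathit{zero}=\omega\times\{0\},\qquad \mathit{next}=\{(k,k+1)\mid k\in\omega\},\qquad \mathit{prev}=\mathit{next}^{-1}.
\end{gather*}
The family is still continuous. The concept $e_k=(\exists\mathit{prev}.)^k\,\forall\mathit{prev}.\bot$ defines $\{k\}$. The concept $\exists\mathit{zero}.(\exists\mathit{next}.)^j\mathit{bit}$ expresses $y(j)=1$ at every element. So for each clopen $V$, a Boolean combination $[V]$ of these concepts expresses $y\in V$.

Let $\T_P$ consist of $\D$ and all the following GCIs.
\begin{enumerate}
\item[(A1)] $[V\cap V']\equiv[V]\sqcap[V']$ and $[2^\omega\setminus V]\equiv[V]^c$, and $[V]\sqsubseteq\forall r.[V]$ for every role $r$.
\item[(A2)] $e_k\sqcap e_l\sqsubseteq\bot$ for $k\neq l$.
\item[(A3)] $e_k\sqcap C\equiv e_k\sqcap[\{y\mid k\in C^{\M_y}\}]$, where $C$ is a concept name or has the form $\exists r.e_l$. The set in brackets is clopen by continuity.
\item[(A4)] $\top\sqsubseteq\exists\mathit{test}.g$, and $e_0^c\sqcap\dots\sqcap e_{m-1}^c\sqsubseteq\forall\mathit{test}.G_m$ for every $m$.
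\item[(A5)] For each role $r$ of $\Sigma_\D$: the GCI $g\sqsubseteq\forall r.g$, and all GCIs~\eqref{degree} with $g$ added as a conjunct on the left.
\end{enumerate}
These GCIs hold in every $\M_y$; for (A4), note that the concepts $G_m$ decrease. Hence $\M_y\models\T_P$ for $y\in P$.

Now let $\K\models\T_P$ and $a\in\Delta^\K$. By (A1), there is a unique $y(a)\in2^\omega$ such that $a\in[V]^\K$ exactly when $y(a)\in V$, and $y(a)$ is constant along edges.

We claim that $a$ satisfies some $e_k$. Otherwise (A4) gives an element $a'\in g^\K$ that satisfies every $G_m$. By (A5), the set $g^\K$ is closed under the roles of $\Sigma_\D$, and the successors of any of its elements under these roles have only finitely many types. Consider the approximants of $F$ in $\K$. On $g^\K$ we have $E(X_\omega)=\bigcup_{m<\omega}E(X_m)$ for each subconcept $E$ of $F$, by induction on $E$. The only case that needs attention is $\forall r.E$. There, each $E(X_m)$ is defined by a concept, so one $m$ serves all successors of a given type, and finitely many types occur. Thus $X_\infty$ and $X_\omega$ agree on $g^\K$. But $a'$ lies in $\ell^\K=X_\infty$ and in no $X_m$. This contradiction proves the claim.

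By (A2), $a$ satisfies $e_k$ for a unique $k=k(a)$. By (A3), $a$ has the concept names of $k(a)$ in $\M_{y(a)}$, and it has an $r$-successor in $e_l$ exactly when $(k(a),l)$ is an $r$-edge there. So $a\mapsto(y(a),k(a))$ is a morphism from $\K$ to the coproduct of all the $\M_y$. Its image satisfies $\D$. The image is closed under $\mathit{zero}$ and $\mathit{next}$, so it is a union of whole summands $\M_y$, and these must have $y\in P$.

Thus $B(\T_P)$ consists of the behaviours of the elements $(y,k)$ with $y\in P$. They are distinct, since the concepts $e_k$ and $[V]$ separate them.
\end{proof}

\section{Extension to infinite TBoxes}\label{infinite}

We need the following classical facts~\cite{Kechris,Mos}. The rank of a well-founded relation is the least ordinal above the ranks of all its points.
\begin{itemize}
\item The analytic sets and the $\mathbf{\Sigma}^1_2$ sets (the projections of coanalytic sets) are each closed under countable unions and intersections, and under Borel images and preimages.
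\item An infinite analytic set has size $\aleph_0$ or $2^{\aleph_0}$. An infinite $\mathbf{\Sigma}^1_2$ set has size $\aleph_0$, $\aleph_1$ or $2^{\aleph_0}$. By uniformization, it has the same size as some coanalytic set.
\item A well-founded analytic relation has countable rank. A well-founded $\mathbf{\Sigma}^1_2$ relation has rank below $\omega_2$.
\end{itemize}
Let $\delta$ be the supremum of the ranks of well-founded $\mathbf{\Sigma}^1_2$ relations on $2^\omega$. It is not attained, since a top point can always be added. Comparing codes of countable ordinals gives a relation of rank $\omega_1$, so $\omega_1<\delta\leq\omega_2$. Every ordinal $\lambda<\delta$ is the rank of such a relation: restrict a longer one to the points reachable by a non-empty descending chain from a point of rank $\lambda$.

As usual, $\beth_0(\kappa)=\kappa$ and $\beth_{\alpha+1}(\kappa)=2^{\beth_\alpha(\kappa)}$, with suprema at limits, and $\beth_\alpha=\beth_\alpha(\aleph_0)$.

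\begin{definition}[Spectrum]
The \textbf{spectrum} $\Spec(\D)$ consists of the infinite cardinalities of final models of TBoxes, over countable signatures, whose set of cyclic definitions is $\D$.
\end{definition}

\begin{theorem}[Dichotomy]\label{main}
Let $\D$ be a consistent finite set of cyclic definitions.
\begin{enumerate}
\item If $\D$ is tame, then $\Spec(\D)=\{\beth_\alpha\mid\alpha<\omega_1\}$.
\item If $\D$ is wild, then
\[
\Spec(\D)=\{\beth_\alpha(\kappa)\mid\alpha<\delta,\ \kappa\text{ is the size of an infinite coanalytic set}\}.
\]
Every value that is not in the first list is attained over a finite signature.
\end{enumerate}
\end{theorem}

We first count the sets that appear in Proposition~\ref{dense}.

\begin{proposition}\label{count}
Let $\pi$ map a set $S$ onto a separable metrizable space $Z$. Let $Z_0$ be the set of isolated points with exactly one preimage, and put $\kappa=|\pi^{-1}(Z\setminus Z_0)|$. The number of subsets of $S$ with dense image is finite if $\kappa$ is finite, and is $2^\kappa$ otherwise.
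\end{proposition}

\begin{proof}
Each such subset contains $\pi^{-1}(Z_0)$, so there are at most $2^\kappa$. For infinite $\kappa$, it suffices to find one whose complement has size $\kappa$, and to take its supersets. If $\kappa$ is uncountable, any countable subset with dense image will do.

Let $\kappa=\aleph_0$, and choose one preimage of each point. If the remaining part of $S$ is infinite, we are done. Otherwise $Z$ has infinitely many non-isolated points. Like every infinite Hausdorff space, these contain an infinite discrete subspace $N$. Its interior in $Z$ is empty, because an interior point would be isolated in $Z$. So $\pi^{-1}(Z\setminus N)$ will do.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}: no other size occurs]
Let $\T$ have cyclic definitions $\D$ and a final model. Let $\Gamma$ be the class of analytic sets if $\D$ is tame, and of $\mathbf{\Sigma}^1_2$ sets if $\D$ is wild.

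Every $p\in\Tp(\T)$ is realized in a model of $\T$ with carrier $\omega$. To see this, take a model that realizes $p$. For each definition $(\ell,F)$, add a relation $a'\lhd a$ on $\ell$, meaning that $a'$ enters the approximants strictly before $a$. Two first-order statements then hold: $F(\ell)\subseteq\ell$, and $a\in F(\{a'\mid a'\lhd a\})$ for all $a\in\ell$. Together with the well-foundedness of $\lhd$, they imply that $\ell$ is the least fixpoint. All of this passes to a countable elementary substructure containing a realization of $p$. Now take $\omega$ copies of that substructure.

Satisfying the GCIs of $\T$ is a Borel condition on models with carrier $\omega$, and the type of an element is a Borel function of the model. Hence $\Tp(\T)\in\Gamma$. The relations $\to_r$ are closed, and non-discreteness is witnessed by a convergent sequence and its limit. So the set of flexible types is in $\Gamma$ by Proposition~\ref{flex}(ii).

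By Theorem~\ref{existence}, the successor relation on flexible types is well-founded. Its rank $\gamma$ is below $\omega_1$ in the tame case and below $\delta$ in the wild case. For a flexible type $p$ of rank $\rho$, induction gives $|\Succ(p)|\leq\beth_{\rho+1}$ and $n(p)\leq\beth_{\rho+2}$, since there are at most $\beth_1$ types. Therefore $|B(\T)|\leq\beth_{\gamma+1}$.

Let $\mathcal{S}$ consist of the finite cardinals and all $\beth_\alpha(\kappa)$, where $\alpha$ is an ordinal and $\kappa$ is the size of an infinite set in $\Gamma$. This class is closed under $\kappa\mapsto2^\kappa$. Its only possible infinite members other than beth numbers are the $\beth_k(\aleph_1)$ with $k$ finite, and $\beth_k\leq\beth_k(\aleph_1)\leq\beth_{k+1}$. So it is closed under suprema. An infinite sum of non-zero cardinals is the maximum of their supremum and the number of terms. Hence $\mathcal S$ is closed under such sums indexed by sets in $\Gamma$.

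Now $n(p)\in\mathcal S$ for all $p$, by induction on the rank of flexible types. Indeed, apply Proposition~\ref{count} to $\Succ(p)\to Z(p)$. The set $Z_0$ is countable, so $Z(p)\setminus Z_0\in\Gamma$, and the exponent is the sum of the $n(q)$ over this set. Finally, $|B(\T)|=\sum_p n(p)\in\mathcal S$. With the bound $\beth_{\gamma+1}$, this gives the inclusion from left to right in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}: all listed sizes occur]
\emph{Countable indices.} Let $\I$ be a finite model of $\D$. By Proposition~\ref{basic}(ii), the TBox $\D\cup\GCI(\I)$ has finitely many behaviours. Let the concept $e$ single out one of them. Given $\alpha<\omega_1$, add concept names $h_\beta$ and roles $t_{\beta\beta'}$, for ordinals $\beta<\omega+\alpha$ and $\beta'<\beta$. Add the GCIs
\[
h_\beta\sqsubseteq e,\quad h_\beta\sqcap h_{\beta'}\sqsubseteq\bot,\quad \top\sqsubseteq\forall r.h_\beta^c,\quad \exists t_{\beta\beta'}.\top\sqsubseteq h_\beta,\quad \top\sqsubseteq\forall t_{\beta\beta'}.h_{\beta'},
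\]
where $r$ ranges over the old roles. Only finitely many behaviours lie outside all the $h_\beta$. A behaviour in $h_\beta$ is given by an arbitrary set of behaviours in the earlier $h_{\beta'}$. If $s_\beta$ counts the latter, then $s_{\beta+1}=s_\beta+2^{s_\beta}$, with suprema at limits. So the final model has $s_{\omega+\alpha}=\beth_\alpha$ elements. This settles the tame case.

\emph{A construction for wild $\D$.} Let $P\subseteq2^\omega$ be infinite and coanalytic. Let $R\subseteq2^\omega\times2^\omega$ be closed, with no infinite path inside $P$. Extend $\T_P$ by a concept name $h$, a role $t$, and the GCIs
\[
h\sqsubseteq e_0,\quad \top\sqsubseteq\forall r.h^c,\quad \exists t.\top\sqsubseteq h,\quad \top\sqsubseteq\forall t.h,\quad [V]\sqsubseteq\forall t.[V']^c .
\]
Here $r$ ranges over the roles of $\T_P$, and $V,V'$ over the clopen sets such that $V\times V'$ is disjoint from $R$.

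The behaviours outside $h$ are the pairs $(y,k)\in P\times\omega$. A behaviour in $h$ agrees, in the old signature, with $(y,0)$ for a unique $y\in P$; we say that it lies over $y$. Its successors under the old roles are outside $h$, so it is determined by $y$ and its $t$-successors. Since $R$ is closed, the last GCIs say exactly that these successors lie over points $y'$ with $yRy'$. Any set of such behaviours can be used, because adding a copy of $(y,0)$ without incoming old edges preserves $\T_P$. By well-founded induction, the number $N(y)$ of behaviours in $h$ over $y$ is therefore a cardinal, and
\begin{equation}\label{rec}
N(y)=2^{\sum\{N(y')\,\mid\,y'\in P,\ yRy'\}}.
\end{equation}
So a final model exists. Since $P$ is infinite, its size is $\sigma(P,R)=\sum_{y\in P}N(y)$. It remains to choose $P$ and $R$.

\emph{Initial values.} For $R=\emptyset$, we get $\sigma(P,R)=|P|$.

\emph{Successor steps.} Move $P$ and $R$ into one half of $2^\omega$. Add to $P$ one point of the other half, and relate it to the whole first half. By~\eqref{rec}, the size $\sigma$ becomes $2^\sigma$.

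\emph{Uncountable limits.} Let $\lambda$ be a limit ordinal with $\omega_1\leq\lambda<\delta$, and let $\prec$ be a well-founded $\mathbf{\Sigma}^1_2$ relation of rank $\lambda$. Identify $2^\omega$ with $(2^\omega)^3$. Choose a coanalytic $P$ such that $x'\prec x$ if and only if $(x,x',z)\in P$ for some $z$. Let $R$ relate $(x,x',z)$ to all triples whose first coordinate is $x'$. Then $R$ is closed and has no infinite path in $P$. By induction, the rank of $(x,x',z)$ in $(P,R)$ is the $\prec$-rank of $x'$. So the ranks that occur are exactly the ordinals below $\lambda$.

By induction from~\eqref{rec}, $N(y)\leq\beth_{\rho+2}$ if $y$ has rank $\rho$, and $N(y)\geq\beth_\beta$ if $y$ has rank $\omega+\beta$. Since $\omega+\lambda=\lambda$, we get $\sigma(P,R)=\beth_\lambda$.

These three steps give, over a finite signature, all $\beth_\alpha(\kappa)$ with $\alpha$ finite, and all $\beth_\alpha$ with $\omega_1\leq\alpha<\delta$. For infinite $\alpha$ we have $\beth_\alpha(\kappa)=\beth_\alpha$, so no value is missing.
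\end{proof}

\begin{corollary}[Independence]
There is a computably enumerable TBox over a finite signature, whose only cyclic definition is $c\lfp\forall r.c$, for which ZFC proves that a final model exists. If ZFC is consistent, then each of the following is consistent with it: this model is countable; it has size $2^{\aleph_0}$; its size is strictly between $\aleph_0$ and $2^{\aleph_0}$.
\end{corollary}

\begin{proof}
The set $2^\omega\cap L$ of constructible reals is lightface $\Sigma^1_2$. By uniformization, it has the same size as a lightface $\Pi^1_1$ set $P$~\cite{Mos,Jech}. There is a computable map from $y\in2^\omega$ to a tree on $\omega$ that is well-founded exactly when $y\in P$.

In the proof of Theorem~\ref{representation}, start from the model on $\omega^{<\omega}$ whose $r$-edges are those of this tree, with $c$ true everywhere. For $\J$ take $\omega$, with $r$-edges $(k+1,k)$, with $c$ true everywhere, and with $z_m=m$. The GCIs (A1)--(A5) can then be computably enumerated. The final model of $\T_P$ has size $|2^\omega\cap L|=|\omega_1^L|$. This is $2^{\aleph_0}$ in $L$. It is $\aleph_0$ after collapsing $\omega_1^L$, and it is $\aleph_1<2^{\aleph_0}$ after adding $\aleph_2$ Cohen reals to $L$~\cite{Jech}.
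\end{proof}

By Theorem~\ref{main}, the third possibility cannot arise with tame definitions.

\section{Conclusion}

We have answered two questions. Over a finite signature, the finite TBoxes that have a final model are, up to equivalence, exactly the finite bases of finite models, and recognizing them is \textsc{ExpTime}-complete. For arbitrary sets of GCIs over countable signatures, each consistent finite set of cyclic definitions has one of two spectra, and an algorithm tells which.

We have not determined the exact complexity of deciding wildness. It would also be interesting to treat transitive roles, where the successors of a new root cannot be chosen independently and the counting argument of Section~\ref{beh} no longer applies.

\end{document}
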